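# Best Arm Identification with Many Post-Action Contexts

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study fixed-confidence best arm identification with an unknown post-action context distribution when the number $k$ of contexts grows as the risk $\delta$ shrinks. For fixed $k$, Abouei et al. (2026) showed that the optimal sample complexity is asymptotic to $T^*\ln(1/\delta)$. For Bernoulli rewards and contexts of probability $O(1/k)$, we find the exact leading constant at every growth rate of $k$. When $k\sim\rho\ln(1/\delta)$, it is a new characteristic time, given by a rate–distortion problem for Poisson count tables. We prove a lower bound and give an algorithm that matches it. For every $0<\rho<\infty$, the new constant lies strictly between the limit of $T^*$ and the characteristic time of the bandit without contexts. Thus the known lower bound is tight exactly when $k=o(\ln(1/\delta))$, and the context is asymptotically useless exactly when $k/\ln(1/\delta)\to\infty$. The ratio between these extremes is unbounded, even on instances where knowing either the context distributions or the reward means removes all dependence on $k$.

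## 1. Introduction

In fixed-confidence best arm identification (BAI), a learner samples $n$ arms sequentially and must name the one with the largest mean reward, with error probability at most $\delta$. As $\delta\to0$, the optimal number of samples is $\ln(1/\delta)$ times a constant called the characteristic time (Garivier and Kaufmann, 2016).

With a *post-action context*, each action $X$ produces a context $Z\in[k]$, and the reward $Y$ depends on $X$ only through $Z$. An instance consists of the probabilities $A_{j,l}=\mathbb P(Z=j\mid X=l)$ and the means $\mu_j=\mathbb E[Y\mid Z=j]$. Abouei et al. (2026) determined the characteristic time $T^*$ when both are unknown. It can be much smaller than the characteristic time without contexts.

In their experiments, however, a learner that discards the context can stop first when $k$ is larger. They attribute this to the overhead of estimating $A$, which adds a term of order $nk\ln t$ to their stopping threshold. That term is negligible if $k$ is fixed and $\delta\to0$. This suggests a question: *how many contexts can a learner afford, and what replaces $T^*$ when there are more?*

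**Example.** A trial compares treatments through a coded profile of early biomarkers. Recording more biomarkers makes it more credible that the treatment acts only through the profile, but it also multiplies the number of profiles. Some of the added detail is irrelevant, and the learner does not know which part. We compute the price of that detail.

**Related Work.** Shahverdikondori et al. (2025) solved the problem for known $A$, and Abouei et al. (2026) solved it for unknown $A$. Both keep $k$ fixed. Simchowitz et al. (2017) obtained moderate-confidence lower bounds by permuting the arms, whereas we permute the contexts. Large alphabets have been studied in non-sequential problems, including error exponents for uniformity testing (Huang and Meyn, 2013) and minimax rates for treatment effects with discrete covariates (Zeng et al., 2024). These results do not give a sharp constant for our problem.

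Our method builds on profile maximum likelihood (Orlitsky et al., 2004). We take the union bound over subexponentially many profiles from Acharya et al. (2017). The entropic relaxation of a profile's likelihood appears in Charikar et al. (2019) and Anari et al. (2021). We combine these tools with the conditional independence and best-arm constraints, and with adaptive sampling and stopping.

*Table 1: The optimal sample complexity divided by $\ln(1/\delta)$.*

| Number of contexts | Limit | Reference |
|---|---|---|
| $k$ fixed | $T^*$ | Abouei et al. (2026) |
| $1\ll k\ll\ln(1/\delta)$ | $T^\circ=\lim T^*$ | Corollary 6 |
| $k\sim\rho\ln(1/\delta)$ | $T(G,\rho)\in(T^\circ,T^{\rm free})$ | Theorems 1, 4 and 5 |
| $k\gg\ln(1/\delta)$ | $T^{\rm free}$, as without contexts | Corollary 6 |

**Contributions and Organization.**

- We define the characteristic time for $k\sim\rho\ln(1/\delta)$ and prove that it is a lower bound (Section 2).
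- We give an algorithm that attains it while knowing only $n$, $k$ and $\delta$ (Section 3).
- We show that it improves strictly on the known lower bound for every $\rho>0$, by a factor that can be arbitrarily large. We also identify both of its limits (Section 4).

## 2. Notation and Problem Setup

The number of arms $n\ge2$ is fixed, and rewards are Bernoulli. Let $\mathcal I_k$ be the set of instances $\nu=(\mu,A)$ with $\mu\in(0,1)^k$, positive $A$, and a unique best arm $i^*(\nu)$. An algorithm with stopping time $\tau$ and recommendation $\hat i$ is *$\delta$-correct* if $\mathbb P_\nu(\tau<\infty,\ \hat i\ne i^*(\nu))\le\delta$ for every $\nu\in\mathcal I_k$.

Write $d_B$ for the Bernoulli KL divergence and $P^l_\nu$ for the law of $(Z,Y)$ under arm $l$. Define

$$
F(\nu,w)=\inf_{\nu'\in\mathcal I_k:\ i^*(\nu')\ne i^*(\nu)}\sum_l w_l\,\mathrm{KL}(P^l_\nu,P^l_{\nu'}),
\qquad T^*(\nu)^{-1}=\sup_{w\in\Delta^{n-1}}F(\nu,w).
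$$

Abouei et al. (2026, Sections 2.1 and 3) prove that every $\delta$-correct algorithm satisfies

$$
\mathbb E_\nu[\tau]\ge T^*(\nu)\,d_B(\delta,1-\delta). \tag{1}
$$

They also give an algorithm that attains this bound as $\delta\to0$ with $\nu$ fixed.

The names of the contexts carry no information. We therefore measure the difficulty of $\nu$ by

$$
\tau^\star(\nu,\delta)=\inf_{\delta\text{-correct algorithms}}\ \max_\sigma\ \mathbb E_{\sigma\nu}[\tau],
$$

where $\sigma$ ranges over relabelings of the contexts.

**Tables.** A *table* is a nonnegative array $c=(c_{ly})$ indexed by an arm $l\in[n]$ and a reward $y\in\{0,1\}$. Write $c_{l+}$ for a row sum and $|c|$ for the total. Put $c!=\prod c_{ly}!$ and $\theta^c=\prod\theta_{ly}^{c_{ly}}$, with $0^0=1$.

Let $\mathcal R$ be the set of tables of rank at most one. These have the form $\theta_{l1}=x_l\lambda$ and $\theta_{l0}=x_l(1-\lambda)$. Context $j$ of an instance is described by $\theta_j\in\mathcal R$, with $x_l=kA_{j,l}$ and $\lambda=\mu_j$.

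The *spectrum* of the instance is the empirical law of $\theta_1,\dots,\theta_k$. If $\Theta^0$ is drawn from it, then $\mathbb E\Theta^0_{l+}=1$, and arm $l$ has mean $m_l=\mathbb E\Theta^0_{l1}$.

**Assumption 1.** We consider instances $\nu_k\in\mathcal I_k$ and risks $\delta=\delta_k\to0$, with $k\to\infty$, such that:

1. $kA_{j,l}\le b$ for a constant $b$;
2. the spectra converge weakly to a law $G$, which is concentrated on positive tables and has a unique best arm $a$;
3. $k/\ln(1/\delta)\to\rho\in[0,\infty]$.

The assumption concerns only the instances on which we evaluate an algorithm. Correctness is still required on all of $\mathcal I_k$.

### 2.1 Lower Bound

For $s\in\mathbb R_+^n$, let $Q_{s,\theta}$ be the law of a table of independent Poisson entries with means $s_l\theta_{ly}$. After $ks_l$ pulls of each arm $l$, the count table of a uniformly chosen context has approximately the law

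$$
P_{s,G}=\int Q_{s,\theta}\,G(d\theta).
$$

Call a random $\Theta\in\mathcal R$ *admissible for $(a,i)$* if

$$
\mathbb E\Theta_{l+}\le1\quad\text{for all }l,\qquad \mathbb E[\Theta_{a1}+\Theta_{i0}]\le1. \tag{2}
$$

If the first constraints are equalities, the last says that arm $i$ is at least as good as arm $a$. Slack in the first constraints represents probability placed on contexts that were not observed.

Let $P$ be the law of an integer table $C$ with finite second moment, and put $s_l=\mathbb EC_{l+}$. Define the *transportation cost*

$$
\Psi_{a,i}(P)=\inf\Big\{\mathbb E\,\mathrm{KL}\big(P_{C\mid\Theta},Q_{s,\Theta}\big)+\sum_l s_l(1-\mathbb E\Theta_{l+})\Big\}. \tag{3}
$$

The infimum is over all couplings of $C\sim P$ with an admissible $\Theta$. Writing $|s|=\sum_l s_l$, the characteristic time is defined by

$$
D(G,s)=\min_{i\ne a}\Psi_{a,i}(P_{s,G}),\qquad
T(G,\rho)=\min\{\rho|s|:\ \rho D(G,s)\ge1\}. \tag{4}
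$$

Problem (3) is convex in the coupling. Its first term equals

$$
I(C;\Theta)+\mathbb E\ln\frac{P(C)}{Q_{s,\Theta}(C)},
$$

so it is a rate–distortion problem. In $F$, the alternative is fixed independently of the data. Here it may adapt each context's parameters to the sampling noise in that context, and it pays the mutual information for doing so.

**Theorem 1.** Let Assumption 1 hold with $0<\rho<\infty$. Run any $\delta$-correct algorithm on a uniformly random relabeling of $\nu_k$. For every $T'<T(G,\rho)$,

$$
\mathbb P\big(\tau\le T'\ln(1/\delta)\big)\to0.
$$

In particular, $\liminf\tau^\star(\nu_k,\delta)/\ln(1/\delta)\ge T(G,\rho)$.

## 3. Stopping Rule and Optimal Algorithm

Let $C_j(t)$ be the table counting the arm–reward pairs observed in context $j$ up to round $t$. The *type* $\hat P_t$ is the empirical law of $C_1(t),\dots,C_k(t)$.

A type $p$ determines the pull counts $N_l=k\,\mathbb E_pC_{l+}$ and their sum $t$. Let $\Pr_\nu(p)$ be the probability that $N_l$ pulls of each arm $l$ produce the type $p$. Both of our bounds rest on the following lemma.

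**Lemma 2.**

1. If arm $i$ is at least as good as arm $a$ in $\nu'$, then every type $p$ satisfies
$$\Pr\nolimits_{\nu'}(p)\le(e(t+1))^n e^{-k\Psi_{a,i}(p)}.$$
2. Suppose types $p_k$ have bounded second moments and converge pointwise to $P$, with $P(0)>0$. Then, for every $i\ne a$,
$$\liminf_k\frac1k\ln\sup_{\nu'\in\mathcal I_k:\ i^*(\nu')\ne a}\Pr\nolimits_{\nu'}(p_k)\ge-\Psi_{a,i}(P).$$

**Stopping rule.** We use the statistic and threshold

$$
\hat\Lambda(t)=k\max_{a'}\min_{i\ne a'}\Psi_{a',i}(\hat P_t),
\qquad
\beta(t,\delta)=\ln\frac2\delta+2\cdot4^n\,t^{\frac{2n}{2n+1}}+(n+2)\ln(e(t+1)).
$$

The rule stops when $\hat\Lambda(t)>\beta(t,\delta)$ and recommends a maximizing $a'$.

**Lemma 3.** Under any sampling rule, this stopping rule errs with probability at most $\delta/2$.

**Sampling rule.** The optimal allocation depends on the spectrum. A pilot of $o(k)$ pulls leaves most contexts unobserved, but it still estimates every fixed moment of the spectrum.

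After $N_0=\lceil k/\ln k\rceil$ pulls of each arm, put

$$
\hat M_c=\frac1k\sum_j\prod_l\frac{k^{c_{l+}}}{(N_0)_{c_{l+}}}\prod_y(C_{j,ly})_{c_{ly}},
$$

where $(u)_v$ is the falling factorial. Set $\hat M_c=0$ if $|c|>N_0$. Among spectra $G'$ of instances in $\mathcal I_k$, let $\hat G$ minimize the following quantity up to $1/k$:

$$
\sum_c2^{-|c|}\min\Big\{1,\Big|\int\theta^c\,dG'-\hat M_c\Big|\Big\}. \tag{5}
$$

> **Algorithm 1.**
>
> 1. Run the pilot and compute $\hat G$. Let $\hat\Delta$ be the difference between the two largest average rewards.
> 2. Let $\hat s$ minimize $|s|$ subject to $kD(\hat G,s)\ge\ln(1/\delta)$. Put $\hat w=\hat s/|\hat s|$.
> 3. While $t\le t_{\max}=\min\{k^2,\ 2n\ln(1/\delta)/\hat\Delta^2\}$, apply the stopping rule. If it does not stop, pull an arm minimizing $N_l(t)-t\hat w_l$.
> 4. If Step 3 ends without stopping, sample the arms in turn using fresh data. Output the leader once its lead after $u$ passes exceeds $\sqrt{2\ln(8nu^2/\delta)/u}$.

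**Theorem 4.** Algorithm 1 is $\delta$-correct. Under Assumption 1 with $0<\rho<\infty$,

$$
\limsup\frac{\mathbb E_{\nu_k}[\tau]}{\ln(1/\delta)}\le T(G,\rho).
$$

## 4. Behavior of the Characteristic Time

### 4.1 The Two Limits

With $\Theta^0\sim G$, define

$$
F_i^\circ(s)=\inf\ \mathbb E\sum_{l,y}s_l\Theta^0_{ly}\ln\frac{\Theta^0_{ly}}{\Theta_{ly}},
$$

where the infimum is over couplings of $\Theta^0$ with a $\Theta$ that is admissible for $(a,i)$. This is the objective of $F$ with the sum over contexts replaced by an integral.

The corresponding cost without contexts is

$$
F_i^{\rm free}(s)=s_ad_B(m_a,\bar m)+s_id_B(m_i,\bar m),
\qquad \bar m=\frac{s_am_a+s_im_i}{s_a+s_i}.
$$

Let $F^\circ$ and $F^{\rm free}$ be the minima over $i\ne a$. Let $1/T^\circ$ and $1/T^{\rm free}$ be their maxima on the simplex. Thus $T^{\rm free}$ is the usual characteristic time of the Bernoulli bandit with means $m_l$.

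**Theorem 5.** Under parts 1 and 2 of Assumption 1, $T^*(\nu_k)\to T^\circ$. The function $\rho\mapsto T(G,\rho)$ is continuous and nondecreasing, and

$$
T^\circ<T(G,\rho)<T^{\rm free}\qquad\text{for all }0<\rho<\infty.
$$

It tends to $T^\circ$ as $\rho\to0$ and to $T^{\rm free}$ as $\rho\to\infty$.

Set $T(G,0)=T^\circ$ and $T(G,\infty)=T^{\rm free}$.

**Corollary 6.** Under Assumption 1, for every $\rho\in[0,\infty]$,

$$
\frac{\tau^\star(\nu_k,\delta)}{\ln(1/\delta)}\longrightarrow T(G,\rho).
$$

Hence (1) is asymptotically tight if and only if $\rho=0$. Ignoring the context is asymptotically optimal if and only if $\rho=\infty$.

### 4.2 The Effect of Prior Knowledge

Take two arms, an even $k$, and $0<\varepsilon<1$. Give half the contexts the sign $z_j=1$ and the others $z_j=-1$. Put

$$
A_{j,1}=\frac{1+\varepsilon z_j}{k},\qquad
A_{j,2}=\frac{1-\varepsilon z_j}{k},\qquad
\mu_j=\frac{1+\varepsilon z_j}{2}.
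$$

This is a two-context instance with irrelevant detail added to each context.

**Proposition 7.** For these instances, $T^*(\nu_k)\le4\varepsilon^{-2}$ for every $k$, while $T^{\rm free}\ge\varepsilon^{-4}$. A learner given either $A$ or $\mu$ needs at most $(4\varepsilon^{-2}+o(1))\ln(1/\delta)$ samples in expectation, uniformly in $k$.

By Corollary 6, a learner given neither can need an arbitrarily large multiple of this number.

## 5. Conclusion

We determined the exact leading term of the sample complexity as the number of post-action contexts grows. The benefit of the context fades continuously on the scale $k\asymp\ln(1/\delta)$, where the characteristic time is given by (4). Some loss at large $k$ is therefore unavoidable, although the context remains strictly useful at every finite $\rho$.

Our results assume Bernoulli rewards, a fixed number of arms, and context probabilities of order at most $1/k$. Algorithm 1 establishes attainability only. Its threshold has a large lower-order term, and we make no claim about its running time.

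---

# Supplementary Materials

## A. Properties of the Transportation Cost

Fix $(a,i)$ and omit these subscripts. Let $H$ denote entropy, and let $\mathcal P_K$ be the set of laws of integer tables with $\mathbb E|C|^2\le K$. Expanding the Poisson probabilities in (3) gives $\Psi=U-W$, where

$$
U(P)=\mathbb E\ln C!-\sum_l(s_l\ln s_l-s_l),\qquad
W(P)=\sup\{H(C\mid\Theta)+\mathbb E\ln\Theta^C\}. \tag{6}
$$

The supremum is over admissible couplings. It is bounded above because $H(C)<\infty$ and $\ln^+x\le\sqrt x$. It is bounded below because the constant table with all entries $1/2$ is admissible.

For a real-valued random table $C$, we also write $W^\circ(C)=\sup\mathbb E\ln\Theta^C$, again over admissible couplings.

**Lemma 8 (rounding).** For $0<\epsilon\le1/2$, there is a map $\theta\mapsto\theta'$ from $\mathcal R$ to a finite set $\mathcal R_\epsilon\subset\mathcal R$ of positive tables with the following property. If $\Theta$ is admissible and $\mathbb E|C|^2\le K$, then $\Theta'$ satisfies (2) with right-hand sides $1-\epsilon/2$, and

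$$
\mathbb E\ln(\Theta')^C\ge\mathbb E\ln\Theta^C-\epsilon\sqrt K(3+\sqrt n).
$$

For integer $C$, we also have $H(C\mid\Theta')\ge H(C\mid\Theta)$.

*Proof.* Write $\theta$ in the coordinates $(x,\lambda)$, taking $\lambda=1/2$ if $\theta=0$. Put $\eta=\epsilon/8$ and

$$
x'_l=(1-\epsilon)\eta\big(1+\lfloor\min\{x_l,\epsilon^{-2}\}/\eta\rfloor\big).
$$

Let $\lambda'$ be a multiple of $\eta$ nearest to $\eta+(1-2\eta)\lambda$.

Then $x_l'\le(1-\epsilon)(x_l+\eta)$ and $|\lambda'-\lambda|\le3\eta/2$. Each left-hand side in (2) is therefore at most $(1-\epsilon)(1+4\eta)\le1-\epsilon/2$.

In the other direction, we have

$$
x'_l\ge(1-\epsilon)\min\{x_l,\epsilon^{-2}\},\qquad
\lambda'>(1-2\eta)\lambda,\qquad
1-\lambda'>(1-2\eta)(1-\lambda).
$$

Hence $\ln\theta^c$ decreases by at most $3\epsilon|c|+\epsilon\sum_lc_{l+}\sqrt{x_l}$. Cauchy–Schwarz gives the stated bound. The entropy inequality holds because $\Theta'$ is a function of $\Theta$. ∎

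**Lemma 9 (continuity).** The function $\Psi$ is continuous on $\mathcal P_K$ under pointwise convergence. The function $W^\circ$ is uniformly continuous in $L^1$ on real tables with $\mathbb E|C|^2\le K$.

*Proof.* Functions of order $o(|c|^2)$ are uniformly integrable on $\mathcal P_K$, so $U$ is continuous.

For couplings with $\Theta\in\mathcal R_\epsilon$, the objective defining $W$ is continuous under pointwise convergence. Indeed, $|\ln\theta^c|\le K_\epsilon|c|$ for a constant $K_\epsilon$. The entropy sums have uniformly small tails because $-u\ln u\le u|c|+e^{-|c|}$.

Let $P_m\to P$ in $\mathcal P_K$. Round near-optimal couplings for $P_m$ and pass to a convergent subsequence. Its limit is an admissible coupling for $P$, so $\limsup W(P_m)\le W(P)+O(\epsilon)$.

Conversely, round a near-optimal coupling for $P$. Apply its kernel from $C$ to $\Theta$ to the law $P_m$, extending it arbitrarily outside the support of $P$. The slack in (2) makes the result admissible for large $m$. Thus $\liminf W(P_m)\ge W(P)-O(\epsilon)$.

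Finally, use a rounded near-optimal $\Theta$ for $C$ also for a second table $\tilde C$. This gives

$$
W^\circ(\tilde C)\ge W^\circ(C)-O(\epsilon)-K_\epsilon\mathbb E|C-\tilde C|.
$$

Exchanging the two tables completes the proof. ∎

In particular, $D(G_m,s_m)\to D(G,s)$ whenever $s_m\to s$ and spectra $G_m$ converge to $G$ weakly with bounded second moments.

**Lemma 10 (thinning).** For $0\le\gamma\le1$, we have $D(G,\gamma s)\le\gamma D(G,s)$.

*Proof.* Take a coupling for $P_{s,G}$ and retain each count of $C$ independently with probability $\gamma$. The result is a coupling for $P_{\gamma s,G}$, and the second term of (3) is multiplied by $\gamma$. It remains to show that each conditional divergence is multiplied by at most $\gamma$. This is a form of the thinning inequality of Yu (2009), and we include the argument.

Let $\gamma=u/v$, and distribute the counts uniformly among $v$ bins $B_1,\dots,B_v$. The bins are exchangeable under $P_{C\mid\Theta=\theta}$ and i.i.d. under $Q_{s,\theta}$.

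Let $K_u$ be the divergence between the two laws of the first $u$ bins. Then $K_v$ is the original divergence, and

$$
K_{u+1}-K_u=K_1+I(B_{u+1};B_1,\dots,B_u).
$$

By exchangeability these increments are nondecreasing, so $K_u\le(u/v)K_v$. Summing the first $u$ bins cannot increase the divergence. Lemma 9 extends the result to irrational $\gamma$. ∎

**Lemma 11 (completion).** Let $\theta_1,\dots,\theta_{k-2}\in\mathcal R_\epsilon$. Suppose that $k^{-1}\sum_{j\le k-2}\theta_j$, in place of $\mathbb E\Theta$, satisfies (2) with right-hand sides $1-\epsilon/4$. For large $k$, we can add two tables, with all entries at least one, to obtain a pair $(\mu,A)$ in which arm $i$ beats arm $a$. This pair is a limit of instances in $\mathcal I_k$ whose best arm is not $a$.

*Proof.* Every arm has at least $\epsilon/4$ of its probability left to assign. Put $\eta=\epsilon/32$, and give the new contexts the means $1-\eta$ and $\eta$. The first receives a fraction $1-\eta$ of the remaining probability of arm $i$, and a fraction $\eta$ of that of every other arm. The second receives the rest.

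The success probability of arm $a$ plus the failure probability of arm $i$ is then at most $1-\epsilon/4+4\eta<1$. The entries of the new tables are at least $k\eta^2\epsilon/4$. An arbitrarily small change of $A$ breaks any tie for the best arm. ∎

## B. Probability of a Type

We generate the observations from an independent i.i.d. sequence for each arm. For a count vector $N$, let $p_N$ be the type formed by the first $N_l$ observations of each arm $l$.

### B.1 Proof of Lemma 2

Suppose $\nu'$ has tables $\theta_j$. Put $\mathcal Z=\sum\prod_j\theta_j^{c_j}$, where the sum is over sequences $(c_1,\dots,c_k)$ of type $p$. The multinomial formula gives

$$
\Pr\nolimits_{\nu'}(p)=\frac{\prod_lN_l!}{k^t\prod_jc_j!}\,\mathcal Z.
$$

By Stirling's bounds,

$$
0\le\ln\Pr\nolimits_{\nu'}(p)-\ln\mathcal Z+kU(p)\le n\ln(e(t+1)). \tag{7}
$$

**Part 1.** We use the entropy argument of Csiszár (1984). Draw $(C_1,\dots,C_k)$ among sequences of type $p$, with probability proportional to $\prod_j\theta_j^{C_j}$. Let $J$ be independent and uniform on $[k]$. Then $C_J\sim p$ and $\theta_J$ is admissible. Therefore

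$$
\begin{aligned}
\ln\mathcal Z&=H(C_1,\dots,C_k)+\sum_j\mathbb E\ln\theta_j^{C_j}\\
&\le k\big[H(C_J\mid\theta_J)+\mathbb E\ln\theta_J^{C_J}\big]\le kW(p).
\end{aligned}
$$

Combining this with (7) proves the claim.

**Part 2.** Let $\pi$ be a rounded coupling for $P$ whose objective is at least $W(P)-O(\epsilon)$. Fix a sequence $(c_j)$ of type $p_k$. Set aside two contexts with empty tables, which exist for large $k$ because $P(0)>0$.

Assign parameters in $\mathcal R_\epsilon$ to the other contexts. Among those with table $c$, use the proportions $\pi(\cdot\mid c)$, up to rounding. If $P(c)=0$, assign them arbitrarily. The joint empirical law then converges pointwise to $\pi$. Hence Lemma 11 applies for large $k$ and supplies the two remaining parameters. By uniform integrability,

$$
\frac1k\sum_j\ln\theta_j^{c_j}\to\mathbb E_\pi\ln\Theta^C.
$$

Permuting the tables among contexts with the same parameter leaves $\prod_j\theta_j^{c_j}$ unchanged. Permute only tables with $|c|\le M$, apply Stirling's formula, and let $M\to\infty$. This shows that there are at least $\exp(kH_\pi(C\mid\Theta)-o(k))$ distinct resulting sequences. Thus

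$$
\liminf k^{-1}\ln\mathcal Z\ge W(P)-O(\epsilon).
$$

Now use (7), the convergence $U(p_k)\to U(P)$, and the continuity of $\Pr_{\nu'}(p_k)$ in $\nu'$. Letting $\epsilon\to0$ finishes the proof. ∎

### B.2 Counting and Concentration

**Lemma 12.** For every $k$, the number of types with $t\ge1$ observations is at most $\exp(2\cdot4^nt^{2n/(2n+1)})$.

*Proof.* A type is determined by its multiset of nonzero tables. Put $d=2n$. For any $u>0$, the logarithm of the number of types is at most

$$
ut-\sum_{c\ne0}\ln(1-e^{-u|c|})
=ut+\sum_{m\ge1}\frac{(1-e^{-um})^{-d}-1}{m}
\le ut+\frac{\pi^2}{6}\Big(1+\frac1u\Big)^d.
$$

The last step uses $(1-e^{-v})^{-1}\le1+1/v$ and, by convexity, $(1+y/m)^d-1\le(1+y)^d/m$. Take $u=t^{-1/(d+1)}$. ∎

**Lemma 13.** Assume parts 1 and 2 of Assumption 1, and fix $S<\infty$. There are $K$ and $\epsilon_k\to0$ such that, with probability tending to one,

$$
p_N\in\mathcal P_K\quad\text{and}\quad\|p_N-P_{N/k,G}\|_1\le\epsilon_k
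\qquad\text{for all }|N|\le Sk. \tag{8}
$$

Moreover, each $\hat M_c$ converges in probability to $\int\theta^c\,dG$.

*Proof.* Independent multinomial vectors are jointly negatively associated, so nondecreasing functions of disjoint sets of their entries have nonpositive covariance (Joag-Dev and Proschan, 1983). Also, $|C_j|$ has bounded moments of every order when $|N|=O(k)$. Hence every nondecreasing $f$ of polynomial growth satisfies

$$
\operatorname{Var}\Big(\frac1k\sum_jf(C_j)\Big)=O(1/k). \tag{9}
$$

Fix $s$ and take $N=\lfloor ks\rfloor$. Apply (9) to $|c|^2$ and to the indicators of $\{c\ge c'\}$. The Poisson limit of the multinomial law and inclusion–exclusion give $p_N\to P_{s,G}$ in probability. The convergence is pointwise, and hence in $\ell_1$. The second moments are bounded by a constant with probability tending to one.

One pull changes $p_N$ by at most $2/k$ in $\ell_1$, and its second moment is monotone in $N$. A finite net of values of $s$ therefore gives (8).

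Finally, for large $k$, $\hat M_c$ is unbiased for $k^{-1}\sum_j\theta_j^c$. By (9), its variance is $O((\ln k)^{2|c|}/k)$. ∎

## C. Lower Bound Derivation (Theorem 1)

Under a uniformly relabeled instance, all arrays of observations with the same type are equally likely.

For a type $p$ with count vector $N$, let $\varphi(p)$ be the conditional probability, given $p_N=p$, that the algorithm stops with counts exactly $N$ and recommends $a$. This event depends only on those observations and on the algorithm's internal randomness. Hence $\varphi(p)$ does not depend on the instance. Correctness gives

$$
\varphi(p)\Pr\nolimits_{\nu'}(p)\le\delta
\qquad\text{whenever }i^*(\nu')\ne a. \tag{10}
$$

Choose $S$ with $T'<\rho S<T(G,\rho)$. By (4) and continuity,

$$
d^*=\max_{|s|\le S}D(G,s)<1/\rho.
$$

Call a type *typical* if its count vector satisfies $|N|\le Sk$ and it meets the two conditions in (8). Every sequence of typical types has a subsequence converging to some $P_{s,G}$ with $|s|\le S$. By Lemma 2(2), uniformly over typical $p$,

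$$
\sup_{\nu':\ i^*(\nu')\ne a}\Pr\nolimits_{\nu'}(p)\ge e^{-k(d^*+o(1))}.
$$

Thus (10) gives $\varphi(p)\le\delta e^{k(d^*+o(1))}$.

There are $e^{o(k)}$ typical types by Lemma 12. For large $k$, the best arm of $\nu_k$ is $a$, so another arm is recommended with probability at most $\delta$. Lemma 13 now gives

$$
\mathbb P\big(\tau\le T'\ln(1/\delta)\big)
\le\delta+o(1)+\sum_{p\text{ typical}}\varphi(p)
\le o(1)+e^{k(d^*-1/\rho+o(1))}\to0.\qquad∎
$$

## D. Proofs of Correctness and the Upper Bound

### D.1 Proof of Lemma 3

An error at round $t$ requires a type $p$ with $k\Psi_{a',i^*}(p)>\beta(t,\delta)$ for some $a'\ne i^*$. If $\hat P_t=p$, then $p_N=p$ for the deterministic count vector $N$ of $p$. By Lemma 2(1), this has probability at most $(e(t+1))^ne^{-\beta(t,\delta)}$.

Summing over types with Lemma 12, and then over rounds, bounds the error probability by

$$
\frac\delta2\sum_{t\ge1}(e(t+1))^{-2}\le\frac\delta2.\qquad∎
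$$

### D.2 Proof of Theorem 4

By Hoeffding's inequality, Step 4 errs with probability at most $\sum_u\delta/(4u^2)<\delta/2$. Together with Lemma 3, this proves correctness.

The vector $\hat s$ exists because $D(\hat G,\cdot)$ is continuous and dominates the cost without contexts. The latter fact is Step 4 of Appendix E, which applies to every spectrum.

**Convergence of the allocation.** The true spectrum is a candidate in (5). Lemma 13 therefore shows that all moments of $\hat G$ converge in probability to those of $G$. Since $G$ has compact support, its moments determine it.

We can thus choose events of probability tending to one on which (8) holds, with $S=2T(G,\rho)/\rho$, and $\hat G\to G$ weakly with bounded second moments. Consider any sequence of outcomes in these events.

Let $s^*$ attain (4), and fix $0<\epsilon<1/2$. Lemma 10 gives

$$
D(G,(1+\epsilon)s^*)\ge(1+\epsilon)/\rho.
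$$

By continuity, $(1+\epsilon)s^*$ is eventually feasible in Step 2. As this holds for every $\epsilon$, we have $\limsup|\hat s|\le|s^*|$. Every limit point $\bar s$ of $\hat s$ satisfies $D(G,\bar s)\ge1/\rho$, and therefore $|\bar s|=|s^*|$.

**Stopping.** Let $t_k=\lceil(1+\epsilon)T(G,\rho)\ln(1/\delta)\rceil$, and consider the sampling of Step 3 continued up to $t_k$. It ensures $N_l(t)\le\max\{N_0,t\hat w_l+1\}$. Hence $|N_l(t)-t\hat w_l|\le n(N_0+1)=o(k)$.

Along a subsequence with $\hat s\to\bar s$, we get $N(t_k)/k\to(1+\epsilon)\bar s$. By (8) and Lemmas 9 and 10,

$$
\liminf\frac{\hat\Lambda(t_k)}k\ge D(G,(1+\epsilon)\bar s)\ge\frac{1+\epsilon}\rho,
\qquad\text{whereas}\qquad
\frac{\beta(t_k,\delta)}k\to\frac1\rho.
$$

Let $\Delta$ be the smallest gap of $G$. Pinsker's inequality at the uniform allocation gives $T(G,\rho)\le T^{\rm free}\le n/\Delta^2$. Since $\hat\Delta\to\Delta$ in probability, $t_k\le t_{\max}$ with probability tending to one. Thus $\mathbb P(\tau>t_k)\to0$.

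**Expectation.** We always have $t_{\max}\le k^2$. Outside an event of probability $e^{-\Omega(N_0)}$, we also have $t_{\max}=O(\ln(1/\delta))$. Step 4 uses fresh data and has expected length $O(\ln(1/\delta))$, by Hoeffding's inequality. Consequently,

$$
\mathbb E[\tau]\le t_k+o(\ln(1/\delta)).
$$

Let $\epsilon\to0$. ∎

## E. Proof of Theorem 5

Write $D(s)=D(G,s)$, and let $s\Theta^0$ be the table with entries $s_l\Theta^0_{ly}$. Then

$$
F_i^\circ(s)=\mathbb E\sum_{l,y}s_l\Theta^0_{ly}\ln\Theta^0_{ly}-W^\circ(s\Theta^0). \tag{11}
$$

By Lemma 9, this expression is continuous in $s$. It is also continuous under weak convergence of uniformly bounded spectra.

**Step 1: $D(\gamma w)/\gamma$ increases to $F^\circ(w)$ as $\gamma\to\infty$.** Monotonicity is Lemma 10. Let $w$ be positive and $C\sim P_{\gamma w,G}$, coupled naturally with $\Theta^0$. Then $C/\gamma\to w\Theta^0$ in $L^2$, and

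$$
0\le W(P_{\gamma w,G})-\gamma W^\circ(C/\gamma)\le H(C)=O(\ln\gamma).
$$

Stirling's formula shows that $U(P_{\gamma w,G})/\gamma$ tends to the first term of (11). Lemma 9 now gives the claim.

In particular, $0\le D\le F^\circ$ everywhere, by continuity. If some $s_l=0$, setting row $l$ of $\Theta^0$ to zero gives $F^\circ(s)=0$. Thus $D$, $F^\circ$ and $F^{\rm free}$ all vanish on the boundary. In Steps 3–5, we take $s$ and $w$ positive.

**Step 2: $T^*(\nu_k)\to T^\circ$.** Let $w_k\to w$. An alternative to $\nu_k$ defines an admissible coupling with the spectrum of $\nu_k$, at the same cost. Hence $\liminf F(\nu_k,w_k)\ge F^\circ(w)$ by (11).

For the converse, round a near-optimal coupling for $F^\circ(w)$. Combine it with a coupling of $G$ and the spectrum of $\nu_k$ whose $L^1$ distance tends to zero. This gives a kernel from contexts to $\mathcal R_\epsilon$.

Draw parameters for $k-2$ contexts independently from this kernel. All summands are bounded, so some outcome has cost and constraint values within $o(1)$ of their expectations. Lemma 11 completes it to an alternative, at an additional cost of at most $O(1/k)$. Thus $\limsup F(\nu_k,w_k)\le F^\circ(w)+O(\epsilon)$.

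It follows that $F(\nu_k,\cdot)\to F^\circ$ uniformly on the simplex.

**Step 3: $D(s)<F^\circ(s)$.** Fix $i\ne a$. Let $C$ have conditional law $Q_{s,\Theta^0}$ given $\Theta^0$. For $\Theta$ coupled with $(\Theta^0,C)$, put

$$
J(\Theta)=I(C;\Theta\mid\Theta^0)+\mathbb E\ln(\Theta^0)^C-\mathbb E\ln\Theta^C.
$$

This is the objective of (3) with $P_{C\mid\Theta}$ replaced by $P_{C\mid\Theta,\Theta^0}$. Convexity of KL gives $\Psi_{a,i}(P_{s,G})\le J(\Theta)$ for admissible $\Theta$. If $\Theta$ and $C$ are conditionally independent given $\Theta^0$, then $J$ is the objective of $F_i^\circ$.

The infimum defining $F_i^\circ$ is attained. Indeed, (2) gives tightness and uniform integrability of $\ln^+\Theta_{ly}$, and both the constraints and the objective are lower semicontinuous. Let $\Theta^*$ be a minimizer, conditionally independent of $C$ given $\Theta^0$. Its cost is finite, so its entries are positive almost surely.

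Suppose that $\Psi_{a,i}(P_{s,G})=F_i^\circ(s)$. Then $\Theta^*$ minimizes $J$ subject to (2). This problem is convex in the kernel, and a small positive constant table is strictly feasible. Hence there are multipliers $\alpha_l,\eta\ge0$, satisfying complementary slackness, such that $\Theta^*$ minimizes $J(\Theta)+\mathbb E\langle\ell,\Theta\rangle$ without constraints. Here

$$
\ell_{ly}=\alpha_l+\eta\,\mathbf 1\{(l,y)\in\{(a,1),(i,0)\}\}.
$$

We now use the gradient condition for mixture likelihoods (Lindsay, 1983), derived as follows. Fix a positive $\theta\in\mathcal R$ and an event $E$ determined by $(\Theta^0,\Theta^*)$. Put

$$
R=\frac{\theta^Ce^{-\langle\ell,\theta\rangle}}{(\Theta^*)^Ce^{-\langle\ell,\Theta^*\rangle}}.
$$

On $E$, replace $\Theta^*$ by $\theta$ with probability $u=\epsilon R/(1-\epsilon+\epsilon R)$. The conditional mutual information becomes at most $\mathbb E[\mathbf 1_Ed_B(u,\epsilon)]$. The Lagrangian therefore changes by at most

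$$
\mathbb E\big[\mathbf 1_E(d_B(u,\epsilon)-u\ln R)\big]
=-\mathbb E\big[\mathbf 1_E\ln(1-\epsilon+\epsilon R)\big].
$$

By optimality, this quantity is nonnegative. Divide by $\epsilon$ and let $\epsilon\downarrow0$, using monotone convergence. Since $E$ is arbitrary, almost surely

$$
1\ge\mathbb E[R\mid\Theta^0,\Theta^*]=\exp\langle z-\ell,\theta-\Theta^*\rangle,
\qquad z_{ly}=s_l\Theta^0_{ly}/\Theta^*_{ly}.
$$

Apply this to a countable dense set of $\theta$. The convex hull of $\mathcal R$ is the whole nonnegative orthant, and $\Theta^*$ lies in its interior. Hence $z=\ell$.

The table $z$ has rank one, so $(\alpha_a+\eta)(\alpha_i+\eta)=\alpha_a\alpha_i$. This forces $\eta=0$. Then $\Theta^*_{ly}=s_l\Theta^0_{ly}/\alpha_l$ with $\alpha_l>0$, and complementary slackness gives $\Theta^*=\Theta^0$. But $\Theta^0$ is not admissible, because $m_a>m_i$. This contradiction proves the claim.

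**Step 4: $D(s)>F^{\rm free}(s)$.** Fix $i\ne a$ and let $\bar\theta=\mathbb E\Theta^0$. Obtain a table $r$ from $\bar\theta$ by setting $r_{l1}=\bar m$ and $r_{l0}=1-\bar m$ for $l\in\{a,i\}$. Define

$$
h_0(c)=\prod_{l,y}(\bar\theta_{ly}/r_{ly})^{c_{ly}},
\qquad
\kappa=\frac{s_a(m_a-\bar m)}{\bar m(1-\bar m)}=\frac{s_i(\bar m-m_i)}{\bar m(1-\bar m)}.
$$

For $C\sim P_{s,G}$, we have $\mathbb E\ln h_0(C)=F_i^{\rm free}(s)$. The Poisson generating function gives

$$
\ln\mathbb E_{Q_{s,\theta}}h_0
=\kappa\big[\theta_{a1}+\theta_{i0}-\bar m\theta_{a+}-(1-\bar m)\theta_{i+}\big].
$$

Since $\kappa\bar m\le s_a$ and $\kappa(1-\bar m)\le s_i$, every admissible $\Theta$ satisfies

$$
\mathbb E\ln\mathbb E_{Q_{s,\Theta}}h_0\le\sum_ls_l(1-\mathbb E\Theta_{l+}). \tag{12}
$$

Given its row and column sums, a table has the same hypergeometric law under every $Q_{s,\theta}$ with $\theta\in\mathcal R$. Let $h$ be the conditional expectation of $h_0$ under that law. Then (12) also holds for $h$. The Donsker–Varadhan inequality and Jensen's inequality give

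$$
\Psi_{a,i}(P_{s,G})\ge\mathbb E\ln h(C)>\mathbb E\ln h_0(C).
$$

To see that the last inequality is strict, consider the table with single counts at $(a,1),(i,0)$ and the table with single counts at $(a,0),(i,1)$. They have the same margins and positive probability, but $h_0>1$ on the first and $h_0<1$ on the second.

**Step 5: $D(\gamma w)/\gamma$ decreases to $F^{\rm free}(w)$ as $\gamma\downarrow0$.** Fix $i\ne a$ and keep $\bar\theta$ and $r$ from Step 4. Let $\theta^{(y)}\in\mathcal R$ have column $y$ equal to $2(1-\epsilon)r_{\cdot y}$ and the other column zero. Couple $\Theta$ with $C\sim P_{\gamma w,G}$ as follows.

- If $C$ consists of one observation with reward $y$, take $\Theta=\theta^{(y)}$.
- If $C=0$, choose $\theta^{(0)}$ or $\theta^{(1)}$ by a fair coin.
- If $|C|\ge2$, take the table with all entries $1/2$.

As $\gamma\to0$, we have $\mathbb E\Theta\to(1-\epsilon)r$, so this coupling is eventually admissible. A single count at $(l,y)$ has probability $\gamma w_l\bar\theta_{ly}+O(\gamma^2)$, and $\mathbb E[|C|^2\mathbf 1\{|C|\ge2\}]=O(\gamma^2)$. Up to errors $o(\gamma)$, we obtain

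$$
\begin{aligned}
U&=\gamma\sum_lw_l\big(1-\ln(\gamma w_l)\big),\\
H(C\mid\Theta)&\ge\gamma\sum_{l,y}w_l\bar\theta_{ly}\big(1-\ln(2\gamma w_l\bar\theta_{ly})\big),\\
\mathbb E\ln\Theta^C&=\gamma\sum_{l,y}w_l\bar\theta_{ly}\ln\big(2(1-\epsilon)r_{ly}\big).
\end{aligned}
$$

By (6), $\limsup\Psi_{a,i}/\gamma\le F_i^{\rm free}(w)-\ln(1-\epsilon)$. Step 4 and Lemma 10 complete the claim. By Dini's theorem, the convergence is uniform on the simplex.

**Step 6: conclusion.** Step 4 and continuity show that the minimum in (4) is attained. Lemma 10 shows that $T(G,\rho)$ is nondecreasing in $\rho$, while $T(G,\rho)/\rho$ is nonincreasing by definition. Together these imply continuity.

An optimal $s$ is positive, and Step 3 gives

$$
1/\rho\le D(s)<F^\circ(s)\le|s|/T^\circ.
$$

Thus $T(G,\rho)>T^\circ$.

If $w$ maximizes $F^{\rm free}$, Step 4 gives $\rho D(T^{\rm free}w/\rho)>1$. Shrinking this vector slightly shows that $T(G,\rho)<T^{\rm free}$.

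If $w$ maximizes $F^\circ$, Step 1 shows that $(1+\epsilon)T^\circ w/\rho$ is feasible in (4) for small $\rho$. This gives the limit at zero.

As $\rho\to\infty$, an optimal $s$ tends to zero. Step 5 then gives

$$
1\le\rho D(s)\le T(G,\rho)\big(1/T^{\rm free}+o(1)\big),
$$

which proves the limit at infinity. ∎

## F. Proofs of Corollary 6 and Proposition 7

### F.1 Proof of Corollary 6

For $0<\rho<\infty$, apply Theorems 1 and 4. Relabeling preserves Assumption 1, so Theorem 4 covers the worst relabeling.

**The case $\rho=0$.** The lower bound follows from (1) and $T^*(\nu_k)\to T^\circ$.

For the upper bound, fix $\rho'>0$. Append to each observed context an independent uniform label with $\lceil\rho'\ln(1/\delta)/k\rceil$ values. This preserves the model and the spectrum, and the new sequence satisfies Assumption 1 with ratio $\rho'$. Apply Theorem 4 and let $\rho'\to0$.

**The case $\rho=\infty$.** For the upper bound, ignore the contexts and sample in the proportions that maximize $F^{\rm free}$. Use the Bernoulli likelihood ratio stopping rule with threshold $\ln(2t(n-1)/\delta)$. This rule is $\delta$-correct under any sampling rule (Garivier and Kaufmann, 2016, Theorem 10).

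Fix $\epsilon>0$. For large $k$ and any $t\ge(1+\epsilon)T^{\rm free}\ln(1/\delta)$, the rule has stopped by round $t$ unless some empirical mean is a fixed distance from $m_l$. That event has probability $e^{-\Omega(t)}$, which proves the upper bound.

For the lower bound, fix $0<\rho'<\infty$ and put $M=\lceil k/(\rho'\ln(1/\delta))\rceil$. Repeat a $\delta$-correct algorithm independently until some arm has been recommended $M$ times.

At most $nM$ runs are made, so the error probability is at most $\binom{nM}{M}\delta^M\le\delta'$, where $\delta'=(2^n\delta)^M$. If the original algorithm has finite expected length, the expected number of runs is at most $M/(1-\delta)$. Wald's identity gives

$$
\tau^\star(\nu_k,\delta')\le\frac{M}{1-\delta}\,\tau^\star(\nu_k,\delta).
$$

Since $\ln(1/\delta')\sim M\ln(1/\delta)\sim k/\rho'$, Theorem 1 yields $\liminf\tau^\star(\nu_k,\delta)/\ln(1/\delta)\ge T(G,\rho')$. Let $\rho'\to\infty$.

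The last two assertions of the corollary follow from the strict inequalities in Theorem 5. ∎

### F.2 Proof of Proposition 7

The arm means are $(1\pm\varepsilon^2)/2$. Moving both to $1/2$ costs $d_B((1+\varepsilon^2)/2,1/2)\le\varepsilon^4$ under any allocation. Hence $T^{\rm free}\ge\varepsilon^{-4}$.

Now take $w=(1/2,1/2)$ and an alternative $(\lambda,B)$. Put $\xi_j=2\lambda_j-1$, so that $B_1^\top\xi\le B_2^\top\xi$. Apply the Donsker–Varadhan inequality with the functions $1+\xi/2$ for arm 1 and $1-\xi/2$ for arm 2. Together with $\ln(1+u)\le u$, this bounds the cost of the alternative below by

$$
\frac1k\sum_j\Big[d_B(\mu_j,\lambda_j)
+\frac{1+\varepsilon z_j}{2}\ln\Big(1+\frac{\xi_j}2\Big)
+\frac{1-\varepsilon z_j}{2}\ln\Big(1-\frac{\xi_j}2\Big)\Big].
$$

Use Pinsker's inequality and $\ln(1+u)\ge u-u^2$ for $|u|\le1/2$. Each summand is then at least

$$
\frac{(\xi_j-\varepsilon z_j)^2}{2}+\frac{\varepsilon z_j\xi_j}{2}-\frac{\xi_j^2}{4}
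=\frac{(\xi_j-\varepsilon z_j)^2+\varepsilon^2}{4}\ge\frac{\varepsilon^2}{4}.
$$

Thus $T^*(\nu_k)\le4\varepsilon^{-2}$.

Finally, either $A$ or $\mu$ reveals the signs $z_j$. Merging contexts of equal sign preserves conditional independence for every value of the unknown parameter. If $A$ is known, this holds because the label within a sign class is independent of the arm. If $\mu$ is known, it holds because the reward law is constant on each class.

The merged instance is $\nu_2$, whatever the value of $k$. The algorithm of Abouei et al. (2026) solves it with at most $(T^*(\nu_2)+o(1))\ln(1/\delta)$ samples in expectation. ∎
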